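# EVERY FINITE GROUP HAS A TRAP-FREE PRESENTATION: HOW TO ASK FOR THE RELATIONS, AND WHAT IT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear recurrence can track a finite group at every length once its operators form a faithful representation, and the usual way to ask for a representation is to penalise the defining relators. That penalty has spurious local minima, already for $S_3$, and trained networks stall in them. We prove that a change of presentation can always remove them. Every finite presentation of a finite group can be enlarged, by finitely many redundant generators and relators, so that every second-order critical point of the squared relation penalty on special orthogonal matrices is an exact representation. One presentation works at all widths. Gradient flow on this penalty reaches an exact representation almost surely, and when it is added to a task loss with weight $\beta$, the relator defect is $O(1/\beta)$ and has no floor. Two converses show the limits of the result. A trap-free presentation must have length or area growing as a power of the largest irreducible dimension. An infinite residually finite group with property (T), such as $SL_3(\mathbb Z)$, has no trap-free presentation at all. The existence proof uses compactness and gives no upper bound on the size of the presentation.

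## 1 INTRODUCTION

Take two rotations of a plane and penalise the relators $r^3$, $s^2$ and $(rs)^2$ of $S_3$. The penalty has a strict local minimum of value $12-20\sqrt{15}/9$, at which none of the three holds. Anonymous (2027) derive this minimum and find copies of it inside trained recurrent networks, along with similar traps for $Q_8$, $A_4$, $S_4$ and $A_5$. Raising the penalty weight leaves the $S_3$ floor in place, and raising the width increases the floor for $S_4$. Their three abelian groups mostly escape, while five of their six non-abelian groups mostly do not.

The penalty is a squared version of that of Laird et al. (2024). For a presentation $\langle\Sigma\mid\mathcal R\rangle$ and operators $A=(A_s)_{s\in\Sigma}$ in $SO(n)$, it is

$$P(A)=\sum_{w\in\mathcal R}\|A_w-I\|_F^2. \tag{1}$$

Its zeros depend only on the group, but its landscape depends on the presentation. We ask whether the traps come from a poor choice of presentation or from the group itself.

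There is a reason to suspect the group. Delete one dimension from a large irreducible representation. The result satisfies each relator up to an error of bounded rank, yet it is far from every representation of its own dimension (Becker & Lubotzky, 2020). We show that this forces traps in every presentation of many infinite groups, and in every efficient presentation of a finite group with a large irreducible representation. Nevertheless every finite group, solvable or not, has a presentation with no traps.

**Contributions.** (i) **No traps at any width** (§3). Every finite presentation of a finite group extends to one for which all second-order critical points of Eq. (1) are exact. (ii) **The mechanism** (§§4–5). Auxiliary generators can be coupled so that, wherever they come to rest, some of them nearly represent the group on one vector. The trace of a high power turns this into a statement about the whole state space. (iii) **The cost** (§6). A trap-free presentation of total length $\ell$ and area $a$ satisfies $a^2\ell\ge d/128$ for every irreducible dimension $d$. (iv) **The boundary** (§6). Among finitely presented, residually finite groups with property (T), exactly the finite ones have trap-free presentations.

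**Scope.** Operators are special orthogonal, as in the orthogonal arm of Anonymous (2027). Relators may contain inverses. The added generators are trainable matrices that enter the penalty and that the recurrence never reads.

## 2 Setup and instruments

**Words and operators.** An *alphabet* $\Sigma$ is a set of letters $s$ with labels $\bar s$ that generate a group $G$. Except in Theorem 3, $G$ is finite. Labels extend to the free group $F$ on $\Sigma$, and $N$ is the normal subgroup of words with label $e$. For $A\in O(n)^\Sigma$ we put $A_{uw}=A_uA_w$. A recurrence $h_t=A_{x_t}h_{t-1}$ multiplies in the opposite order, which is accommodated by labelling each token with the inverse of its group element.

We call $A$ *exact* if $A_w=I$ for all $w\in N$, and *admissible* if $\det A_w=1$ for all $w\in N$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Unless stated otherwise, constants do not depend on $n$ or on $A$.

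**Traps.** A *variation* is a family $X=(X_s)$ of skew matrices, and its *size* is $\sum_s\|X_s\|_1$. Dots denote derivatives at $t=0$ along $e^{tX_s}A_s$. For a variation of size $x$, the product rule gives

$$\|\dot A_w\|_1\le |w|x,\qquad \|\ddot A_w\|_1\le |w|^2x^2. \tag{2}$$

A point is *second-order critical* for $P$ if $\dot P=0$ and $\ddot P\ge0$ for every variation. A *trap* is a second-order critical point that is not exact, so every spurious local minimum is a trap. A presentation is *trap-free* if $P$ has no trap in $SO(n)^\Sigma$ for any $n$.

**Forms.** For $w\in N$ write

$$[w]=(A_w-I)^\top(A_w-I)=2I-A_w-A_w^\top .$$

Thus $\langle v,[w]v\rangle=\|A_wv-v\|^2$ is the squared defect of $w$ on the single vector $v$. A *form* is a finite sum $H=\sum_w c_w[w]$ with positive rational coefficients. It is *complete* if its words generate $N$ as a subgroup. If $H$ is complete, the triangle inequality gives $H'\preceq CH$ for every form $H'$, with $C$ depending on the two forms.

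**Registers.** A *register* is a family of letters $b=(b_g)_{g\in G}$ with $\bar b_g=g$. It has two forms:

$$E_b=\sum_{g,h}[\,b_{gh}^{-1}b_gb_h\,],\qquad \Pi_b=\sum_{s\notin b}\sum_h[\,b_h^{-1}b_{\bar s}^{-1}s\,b_h\,].$$

The first tests the multiplication table, and the second compares every other letter with the register.

The form $E_b+\Pi_b$ is complete. Indeed, the subgroup $N'$ generated by its words contains $b_e$, and $s\,b_hN'=b_{\bar sh}N'$ for every letter $s$. So $N'$ has at most $|G|$ cosets and equals $N$. Likewise $E_b$ is complete for the alphabet $b$.

**Two instruments.** The first says that a vector on which the relations nearly hold supplies a direction that lowers all forms at once, up to a controlled error.

**Lemma 1** (common direction; proof in Appendix A)**.** *Every complete form $H_*$ has a threshold $\delta_*>0$ with the following property. Suppose $\|v\|=1$ and $\sigma^2:=\langle v,H_*v\rangle\le\delta_*$. Then there are an orthogonal projection $Q$ with $\|Qv\|^2\ge 1/(2|G|)$ and a variation of size $O(\sigma)$ such that, for every form $H$ and every $\Omega\succeq0$,*

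$$\operatorname{tr}(\Omega\dot H)\ \ge\ 2\operatorname{tr}(\Omega HQ)-C_H\,\sigma^2\,\|H^{1/2}\Omega\|. \tag{3}$$

We always take the threshold so small that $C_{H_*}\sqrt{\delta_*}\le1/(2|G|)$.

For the second, consider triples $(A,\Omega,v)$ with $A$ admissible, $\|v\|=1$ and $vv^\top\preceq\Omega\preceq I$. Such a triple is *$\varepsilon$-stationary* for $H$ if every variation of size at most 2 satisfies

$$|\operatorname{tr}(\Omega\dot H)|\le\varepsilon,\qquad \operatorname{tr}(\Omega\ddot H)\ge-\varepsilon,\qquad |\langle v,\dot Hv\rangle|\le\varepsilon. \tag{4}$$

It is *$\varepsilon$-stationary in the letter $y$* if this holds for variations of $y$ alone.

**Lemma 2** (copying; proof in Appendix A)**.** *Let $u,a_1,\dots,a_q$ be words without the letter $y$, with $\bar u=\bar y$, and let $0<\varepsilon\le1$. If $(A,\Omega,v)$ is $\varepsilon$-stationary in $y$ for $\sum_j[a_j^{-1}u^{-1}y\,a_j]$, then for every $j$,*

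$$\|(A_y-A_u)A_{a_j}v\|^2\le12\sqrt{q\varepsilon}.$$

## 3 No traps at any width, and what training gains

**Theorem 1** (trap-free presentations; proof in Appendix C)**.** *Let $\langle\Sigma_0\mid\mathcal R_0\rangle$ be a finite presentation of a finite group $G$. There is a finite presentation $\langle\Sigma\mid\mathcal R\rangle$ of $G$, with $\Sigma\supseteq\Sigma_0$ and $\mathcal R\supseteq\mathcal R_0$, such that for every $n$, every second-order critical point of Eq. (1) on $SO(n)^\Sigma$ is an exact representation of $G$.*

The penalty keeps its form, with each relator given weight one, and every representation of $G$ in $SO(n)$ remains a global minimum. No lower bound on the width is needed. The theorem includes widths that miss an irreducible dimension by one.

**Corollary 1** (training; proof in Appendix D)**.** *Fix a trap-free presentation of $G$.*

*(a) At every width, Riemannian gradient flow on $P$ from Haar-random operators converges to an exact representation with probability one.*

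*(b) Fix the width, and let $\mathcal L_{\rm task}$ be a function of the operators whose gradient and Hessian are bounded by $B$. There are $\beta_0$ and $C$, depending only on the presentation, the width and $B$, such that for $\beta\ge\beta_0$ every second-order critical point of $\mathcal L_{\rm task}+\beta P$ lies within $C/\beta$ of an exact representation.*

*(c) Start the flow in (a) from $k$ independent Haar-random diagonal blocks of width $2|G|$. The limit is exact almost surely, and faithful with probability at least $1-e^{-ck}$, where $c>0$ depends only on the presentation. In that event a generic $h_0$ and a linear readout track $G$ on every word of every length.*

Cross-entropy at a fixed training length meets the hypothesis of (b) when the readout and $h_0$ are bounded. Under those bounds, an isometric recurrence with relator defect $\varepsilon$ that reads one normal form per element with margin $\mu$ is correct up to a length of order $\mu/\varepsilon$ (Anonymous, 2027, Proposition 1). Every second-order critical point with that margin therefore has a worst-case horizon at least of order $\mu\beta$.

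## 4 What the auxiliary letters do

The first step asks for much less than exactness. It asks that one register satisfy the multiplication table approximately on one vector.

**Proposition 1** (the driver; proof in Appendix B)**.** *For every finite alphabet $\Sigma_0$ and every $\delta>0$ there are a finite alphabet $\Sigma\supseteq\Sigma_0$, a form $D$ and an $\varepsilon>0$ with the following property. At every $\varepsilon$-stationary triple for $D$, in any dimension, some register $b\subseteq\Sigma$ has $\lambda_{\min}(E_b)<\delta$.*

To build $D$, list every form in one new letter, give each its own letter, and weight the list so steeply that each letter feels almost only its own form. If no finite part of the list worked, there would be a limiting representation in which every form is stationary in its letter.

That limit has two possible shapes. If it has no finite-dimensional invariant subspace, there are $|G|$ nearly orthonormal states, and some words permute them nearly as the regular representation does. If it has an irreducible finite-dimensional subspace that is not already exact, the identities average to zero there, so positive coefficients can imitate negative ones. The forms then force the identities to act transitively on the unit sphere, and some words nearly fix a vector, as in the trivial representation. In both cases Lemma 2 copies the words into a register.

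## 5 From one vector to the whole state space

Let $b^1,\dots,b^r$ be all the registers in $\Sigma$, with forms $E_i$ and $\Pi_i$. Let $H_*$ be a complete form, and put $c_i=i\delta/(r+1)$. With $L$ large and $\eta$ small, define

$$K_0=3\delta I+D,\qquad K_i=c_iI+E_i+\eta\Pi_i\quad(1\le i\le r),\qquad K_*=LH_*. \tag{5}$$

The relators of Theorem 1 are the words in the expansion of

$$\Phi_m(A)=\sum_{j\in\{0,1,\dots,r,*\}}\operatorname{tr}\,(\Lambda I-K_j)^m, \tag{6}$$

where $\Lambda$ makes every coefficient positive and $m$ is large. Minimising the resulting penalty is the same as maximising $\Phi_m$.

The value of $\Phi_m$ need not be dominated by the lowest eigenvalues of the $K_j$, because the width is unbounded. Its derivatives along variations of bounded trace norm are. This is why one $m$ serves all widths.

At a second-order critical point, whichever $K_j$ has the lowest eigenvalue must be nearly stationary. Table 1 shows why none of them can be, once the exact summand has been removed. The offsets keep the levels disjoint, which rules out a balance between two of the $K_j$.

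Table 1: The three cases in the proof of Theorem 1.

| lowest operator | level at which it can rest | consequence | contradiction |
|---|---|---|---|
| $K_0$ | $[3\delta,4\delta]$ | a register is nearly exact on a vector (Proposition 1) | some $K_i$ is lower |
| $K_i$ | $[c_i,\,c_i+O(\eta)]$ | all letters nearly agree with $b^i$ there (Lemma 2) | $K_*$ is lower |
| $K_*$ | near $0$ | a descent direction exists (Lemma 1) | the gradient is not zero |

## 6 What it costs, and where no presentation works

**Efficient presentations have traps.** Let $\ell=\sum_{w\in\mathcal R}|w|$. The *area* of a word in $N$ is the least number of conjugates of relators and their inverses whose product it is. Choose a word $t_g$ for each $g\in G$, and let $a\ge1$ bound the areas of all the words $t_gt_ht_{gh}^{-1}$.

**Theorem 2** (cost; proof in Appendix E)**.** *If $G$ has a complex irreducible representation of dimension $d>128\,a^2\ell$, then $P$ has a spurious local minimum at width $2d-1$.*

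Small areas are what make a small relator defect certify a long horizon. Together with short relators, they also force traps. The symmetric group $S_k$ has at most $2^k$ irreducible representations, so one has dimension at least $\sqrt{k!/2^k}$. In any family of trap-free presentations of $S_k$, the quantity $a^2\ell$ therefore grows faster than exponentially in $k$.

**Finiteness cannot be dropped.** For many infinite groups, no choice of generators and relators helps.

**Theorem 3** (Kazhdan groups; proof in Appendix E)**.** *Let $G$ be finitely presented and residually finite, with property (T). Then $G$ has a trap-free presentation if and only if it is finite. If it is infinite, every finite presentation has spurious local minima at infinitely many widths.*

## 7 Related work

**Relation penalties and their landscapes.** Hajij et al. (2020) and Laird et al. (2024) learn group actions from a presentation. The closest work is Anonymous (2027), who compute traps for particular presentations and observe them in training. We know of no earlier result excluding traps at all widths for a non-abelian finite group. Benign landscapes in synchronisation are obtained by raising the rank (Bandeira et al., 2016; Ling, 2026), whereas Theorem 1 holds at every rank. Liang et al. (2018) remove bad minima with an auxiliary unbounded parameter, along which descent can diverge. Our parameter space is compact, so descent has to end at a solution. Eq. (1) is also the Wilson action of the presentation complex. In that language, Theorem 1 resembles Simons' theorem that weakly stable Yang–Mills fields on spheres of dimension at least five are flat (Bourguignon & Lawson, 1981), here for a complex with any prescribed finite fundamental group.

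**Approximate representations.** Stability theorems place a point of small defect near a representation (Kazhdan, 1982; Gowers & Hatami, 2017; De Chiffre et al., 2020), and Chapman et al. (2023) design presentations for which this is efficient. These results do not constrain critical points of large defect. The rounding step in Lemma 1 adapts their averaging argument. Deleting one dimension is the idea of Becker & Lubotzky (2020), who use it to disprove stability under property (T); Dogon & Vigdorovich (2025) prove a related local rigidity statement for approximate representations. Theorems 2 and 3 add a barrier between the truncated point and every representation. The index in Theorem 2 follows the pattern of Exel & Loring (1991). Appendix B combines an enumeration like that for algebraically closed groups (Scott, 1951) with the classical dichotomy between finite-dimensional subrepresentations and weak mixing (Bergelson & Rosenblatt, 1988).

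## 8 Limitations and conclusion

Theorem 1 is an existence theorem. It gives no bound on the presentation and no convergence rate, and Theorem 2 rules out a uniformly cheap version. Whether the auxiliary generators can be avoided remains open. Corollary 1(a) does not say which representation a single dense block reaches, and Corollary 1(b) does not say that every critical point fits the task. Unconstrained operators are not covered.

Within this scope, the question of §1 has a complete answer for finite groups: every trap can be removed by changing the presentation. For infinite residually finite groups with property (T), traps remain in every presentation.

## A PROOFS OF LEMMAS 1 AND 2

**Lemma 1.**

*Proof.* All error terms below have bounded rank, so $O(\cdot)$ may be read in trace norm.

*Rounding.* Choose words $t_g$ with label $g$, with $t_e$ empty. Define $V:\mathbb R^G\to\mathbb R^n$ by $Ve_g=A_{t_g}v$, and let $\tau_ge_h=e_{gh}$ be the regular representation. For each word $u$, completeness applied to the words $t_{\bar ug}^{-1}ut_g$ gives

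$$A_uV-V\tau_{\bar u}=O(\sigma).$$

Hence $V^\top V$ is within $O(\sigma)$ of its average $\bar K$ under conjugation by $\tau$.

Since $\operatorname{tr}\bar K=|G|$, the top eigenvalue $\kappa$ of $\bar K$ lies in $[1,|G|]$. Its eigenspace $U$ carries a subrepresentation $\rho$ of $\tau$. The map $\kappa^{-1/2}V|_U$ has Gram matrix $I+O(\sigma)$, so for small $\sigma$ it is within $O(\sigma)$ of an isometry $T:U\to\mathbb R^n$. Therefore

$$B_u:=A_uT-T\rho_{\bar u}=O(\sigma).$$

Put $Q=TT^\top$. The projection $p_U$ onto $U$ commutes with $\tau$, so its diagonal entries all equal $\dim U/|G|$. Also $T^\top v=\sqrt\kappa\,p_Ue_e+O(\sigma)$. Thus $\|Qv\|^2\ge1/(2|G|)$ for small $\sigma$.

*The variation.* Put $Z_u=B_u\rho_{\bar u}^\top T^\top$. From $B_{uw}=A_uB_w+B_u\rho_{\bar w}$ we obtain

$$Z_{uw}=Z_u+A_uZ_wA_u^\top-A_uB_w\rho_{\bar w}^\top B_u^\top ,$$

and the last term is $O(\sigma^2)$. Take $X_s=Z_s-Z_s^\top$, a variation of size $O(\sigma)$. The matrices $X_u:=\dot A_uA_u^\top$ satisfy $X_{uw}=X_u+A_uX_wA_u^\top$ exactly, and both $X$ and $Z$ vanish on the empty word. Applying the two rules to $ss^{-1}$, and then inducting on length, gives $X_u=Z_u-Z_u^\top+O(\sigma^2)$ for each word $u$.

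Now let $w\in N$ and $d=A_w-I$. Then $Z_w=dQ$, and $dQd=B_wB_{w^{-1}}^\top=O(\sigma^2)$. So

$$\dot d=A_wQA_w-Q+O(\sigma^2)=dQ+Qd+z,\qquad \|z\|_1=O(\sigma^2).$$

The derivative of $[w]=d^\top d$ is consequently

$$Q[w]+[w]Q+2d^\top Qd+z^\top d+d^\top z.$$

Pair this with $\Omega$. The third term contributes a non-negative amount, and the last two contribute at least $-2\|z\|_1\|d\Omega\|$. Summing over the words of $H$ and using $\sqrt{c_w}\,\|d\Omega\|\le\|H^{1/2}\Omega\|$ gives Eq. (3). □

**Lemma 2.** This is a quantitative form of the classical optimality condition for the Procrustes problem on $SO(n)$.

*Proof.* Put $Z=A_u^\top A_y$ and $M=\sum_jA_{a_j}\Omega A_{a_j}^\top$. Then $0\preceq M\preceq qI$, and admissibility gives $\det Z=1$. For $n=1$ there is nothing more to prove.

Paired with $\Omega$, the form equals a constant minus $2\operatorname{tr}(ZM)$. Let $W$ be the symmetric part of $ZM$, with eigenvalues $s_1\le s_2\le\cdots$. Vary $Z$ by $e^{tX}Z$, where $X=\xi\zeta^\top-\zeta\xi^\top$ and $\xi,\zeta$ are orthonormal. These variations have size 2, and Eq. (4) gives

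$$\|ZM-W\|\le\varepsilon/2,\qquad s_1+s_2\ge-\varepsilon.$$

Suppose $s_1<-2\varepsilon$. Then $s_2>\varepsilon$, so $\det W<0$ and the segment from $W$ to $ZM$ consists of invertible matrices. This contradicts $\det(ZM)\ge0$. Hence $\|W-|W|\|\le4\varepsilon$.

Since $(ZM)^\top ZM=M^2$, we have $\|W^2-M^2\|\le q\varepsilon$. Operator monotonicity of the square root gives $\||W|-M\|\le\sqrt{q\varepsilon}$. Altogether $\|(Z-I)M\|\le6\sqrt{q\varepsilon}$. Finally, $\xi=A_{a_j}v$ satisfies $\xi\xi^\top\preceq M$, so

$$\|(Z-I)\xi\|^2\le\|(Z-I)M(Z-I)^\top\|\le12\sqrt{q\varepsilon}.\qquad\square$$

## B PROOF OF PROPOSITION 1

**Listing all forms.** Enlarge $\Sigma_0$ so that it contains a register. We choose labelled letters $y_1,y_2,\dots$ and forms $J_k$ over $\Sigma_k=\Sigma_0\cup\{y_1,\dots,y_k\}$ with the following property. For every $j$, and every form $J(y)$ over $\Sigma_j$ and one further labelled letter $y$, there is a $k>j$ with $\bar y_k=\bar y$ and $J_k=J(y_k)$. Each stage creates only countably many such requirements, so a diagonal enumeration meets them all.

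For each $p$, let $D_p=\sum_{k\le p}\theta_kJ_k$. By Eq. (2), the positive rationals $\theta_k$, which depend on $p$, can be chosen so that for every $k$ the first two derivatives of $\sum_{l>k}\theta_lJ_l$ have trace norm at most $\theta_k/p$ along variations of size at most 2. Put $\varepsilon_p=\min_k\theta_k/p$.

The forms before $J_k$ do not contain $y_k$. So an $\varepsilon_p$-stationary triple for $D_p$ is $(2/p)$-stationary in $y_k$ for $J_k$, for every $k\le p$.

Suppose the proposition fails for $(\Sigma_p,D_p,\varepsilon_p)$ for every $p$. Choose for each $p$ an $\varepsilon_p$-stationary triple with $E_b\succeq\delta I$ for all registers $b\subseteq\Sigma_p$.

**The limit.** From now on, $F$ and $N$ refer to the union of the alphabets. Pass to a subsequence on which all the numbers

$$\langle A_uv,A_{u'}v\rangle,\qquad \langle A_uv,\Omega A_{u'}v\rangle\qquad(u,u'\in F)$$

converge. The first family of limits defines a real Hilbert space with an orthogonal representation $\pi$ of $F$ and a cyclic unit vector $v$. The second defines an operator $\Omega$ on it with $vv^\top\preceq\Omega\preceq I$. Every register still has $E_b\succeq\delta I$.

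For any form $J(y)$, the letter assigned to it has two properties.

**(S1)** *For every finite-rank variation of $\pi(y)$,*
$$\operatorname{tr}(\Omega\dot J)=0,\qquad \operatorname{tr}(\Omega\ddot J)\ge0,\qquad \langle v,\dot Jv\rangle=0.$$

To see this, first take a skew finite combination of the operators $\pi(u)v\,(\pi(u')v)^\top$. The corresponding variations before the limit have bounded size, and the three quantities are polynomials in the convergent inner products. Every finite-rank skew operator is a trace-norm limit of such combinations, so (S1) follows.

**(S2)** *Suppose $J=\sum_{j\le q}[a_j^{-1}u^{-1}ya_j]+\theta J'$, where the first sum is as in Lemma 2, $J'$ is a sum of at most $q$ terms $[w]$ each containing $y$ once, and $0\le\theta<1/(8q)$. Then*
$$\|(\pi(y)-\pi(u))\pi(a_j)v\|^2\le34q\sqrt\theta.$$

Indeed, before the limit the triple is $(2/p+8q\theta)$-stationary in $y$ for the first sum, and Lemma 2 applies.

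**Reduction to words.** It suffices to find words $u_g$ with label $g$ and a unit vector $\xi$ such that

$$\sum_{g,h}\|\pi(u_gu_h)\xi-\pi(u_{gh})\xi\|^2<\delta. \tag{7}$$

By density, $\xi$ may then be taken to be a finite combination of orbit vectors. Applying (S2) with $\theta=0$ gives letters $b_g$ that act like $u_g$ on $\xi$ and on every $\pi(u_h)\xi$. They form a register with $\langle\xi,E_b\xi\rangle<\delta$, which is a contradiction.

**Case 1: there is a non-zero finite-dimensional invariant subspace.** Take an irreducible one, $\mathcal V$, of dimension $d$. If $N$ acts trivially on it, Eq. (7) holds for any words $u_g$ and any unit $\xi\in\mathcal V$. Otherwise $N$ fixes no non-zero vector of $\mathcal V$, because its fixed space is $F$-invariant.

Let $\mathsf F$ and $\mathsf N$ be the closures of the images of $F$ and $N$ in $O(\mathcal V)$. Let $\mathcal A$ be the linear span of $\mathsf N$, an algebra closed under transposition. We show that $\mathsf N$ is transitive on the unit sphere of $\mathcal V$.

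The Haar average of $\mathsf N$ is zero, so a linear functional that is non-negative on $\mathsf N$ vanishes on it. By separation, *the closed convex cone generated by $\mathsf N$ is all of $\mathcal A$.*

The compression $\Omega_{\mathcal V}$ of $\Omega$ to $\mathcal V$ is non-zero, since the cyclic vector $v$ is not orthogonal to $\mathcal V$. Let $y$ be a further letter with label $e$. For a word $w$ with label $e$, write $w(Y)$ for its value on $\mathcal V$ when $y$ acts as $Y$. Let $\mathcal C$ be the closed convex cone in $C^2(O(\mathcal V))$ generated by the functions

$$Y\mapsto\operatorname{tr}(\Omega_{\mathcal V}\,w(Y)).$$

Then:

> (∗) Every $f\in\mathcal C$ has zero gradient and negative semidefinite Hessian at some point of $\mathsf N$.

For positive rational combinations of the generating functions, this is (S1) with variations supported on $\mathcal V$. It passes to $C^2$ limits because $\mathsf N$ is compact.

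We next identify functions in $\mathcal C$. By irreducibility, $\int_{\mathsf F}aBa^\top da=(\operatorname{tr}B/d)I$ for every symmetric $B$. Averaging over conjugates of $w$ therefore shows that $\operatorname{tr}w(Y)\in\mathcal C$. In particular, for $w_1,w_2\in\mathsf N$, the cone contains $\operatorname{tr}(w_1Y)$ and

$$\int_{\mathsf F}\operatorname{tr}\!\big(w_1Y\,a\,(w_2Y+(w_2Y)^{-1})\,a^{-1}\big)\,da=\frac2d\operatorname{tr}(w_1Y)\operatorname{tr}(w_2Y).$$

Since $\mathsf N$ generates $\mathcal A$ as a closed cone, $\mathcal C$ contains $\operatorname{tr}(\alpha Y)$ and $\operatorname{tr}(\alpha Y)\operatorname{tr}(\alpha'Y)$ for all $\alpha,\alpha'\in\mathcal A$.

For a Frobenius-orthonormal basis $(\alpha_j)$ of $\mathcal A$, it thus contains

$$f(Y)=-\sum_j\operatorname{tr}(\alpha_j^\top Y)^2=\operatorname{dist}(Y,\mathcal A)^2-d.$$

At the point $Y\in\mathsf N$ given by (∗), the second derivative along $e^{tX}Y$ is $2\operatorname{dist}(XY,\mathcal A)^2$, and it cannot be positive. So $XY\in\mathcal A$, and hence $X\in\mathcal A$, for every skew $X$. It follows that $SO(\mathcal V)\subseteq\mathcal A$.

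If $d=1$, then $\mathsf N=\{\pm1\}$ is transitive. For $d\ge2$ there are two possibilities.

- Suppose $\mathsf N\subseteq SO(\mathcal V)$. For any $U\in SO(\mathcal V)$, apply (∗) to $\operatorname{tr}(U^\top Y)$. At the resulting point, $YU^\top$ is symmetric and orthogonal, with at most one eigenvalue $-1$. Its determinant is 1, so $Y=U$. Hence $\mathsf N=SO(\mathcal V)$.
- Otherwise $\mathcal A$ contains $O(\mathcal V)$, and therefore every matrix. For unit vectors $\xi,\zeta$, apply (∗) to $\langle\zeta,Y\xi\rangle$. The gradient condition gives $Y\xi=\pm\zeta$, and the Hessian condition excludes the minus sign.

So $\mathsf N$ is transitive. Fix a unit vector $\xi\in\mathcal V$. Each coset of $N$ contains words that move $\xi$ arbitrarily little, and this gives Eq. (7).

**Case 2: there is no such subspace.** For every finite set of vectors and every $\gamma>0$, some $w\in N$ makes all the products $\langle\pi(w)\xi,\zeta\rangle$ between them smaller than $\gamma$ in absolute value.

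To prove this, suppose otherwise and put $T=\sum\xi\xi^\top$. Then $\langle\pi(w)T\pi(w)^\top,T\rangle\ge\gamma^2$ for all $w\in N$. The point of least Hilbert–Schmidt norm in the closed convex hull of these conjugates is a non-zero positive compact operator commuting with $\pi(N)$. One of its eigenspaces is finite-dimensional and non-zero, and the $|G|$ translates of that eigenspace span an $F$-invariant subspace. This contradicts the case assumption.

Using this fact repeatedly, choose words $t_h$ with label $h$ such that the unit vectors $\xi_h=\pi(t_h)v$ are pairwise orthogonal to within $\gamma$. Fix $g\in G$. Choose $x_g$ with label $g$ such that the vectors $\zeta_h=\pi(x_g)\xi_h$ are orthogonal to all the $\xi_{h'}$ to within $\gamma$. Let $\mathcal W$ be the span of these $2|G|$ vectors.

For a small rational $\theta>0$, let $y$ be the letter of label $e$ assigned to

$$J=\sum_h\Big([t_h^{-1}yt_h]+[(x_gt_h)^{-1}y\,x_gt_h]+\theta\,[t_{gh}^{-1}y\,x_gt_h]\Big).$$

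With $Y=\pi(y)$, the number $\langle v,Jv\rangle$ is a constant minus $2\operatorname{tr}(Y^\top M)$, where

$$M=\sum_h\big(\xi_h\xi_h^\top+\zeta_h\zeta_h^\top+\theta\,\xi_{gh}\zeta_h^\top\big).$$

For small $\theta$ and $\gamma$, this operator is close to the identity on $\mathcal W$, and it vanishes on $\mathcal W^\perp$. The last condition in (S1) says that $MY^\top=YM^\top$. Comparing ranges gives $Y\mathcal W=\mathcal W$. By (S2), $Y$ is also close to the identity on $\mathcal W$. Hence $MY^\top$ is positive definite there, and $Y|_{\mathcal W}$ is the orthogonal polar factor of $M$. How small $\theta$ and $\gamma$ must be for this depends only on $|G|$.

If the vectors were exactly orthonormal, $M$ would consist of the blocks $\left(\begin{smallmatrix}1&0\\ \theta&1\end{smallmatrix}\right)$ on the planes $(\zeta_h,\xi_{gh})$. Its polar factor would rotate $\zeta_h$ towards $\xi_{gh}$ by the angle $\arctan(\theta/2)$.

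Given $\tau>0$, first choose a large integer $k$ and a small rational $\theta$ with $|k\arctan(\theta/2)-\pi/2|<\tau$. Then choose $\gamma$ small. By continuity of the polar factor, the word $u_g=y^kx_g$ satisfies

$$\|\pi(u_g)\xi_h-\xi_{gh}\|\le2\tau\qquad\text{for all }h.$$

Do this for each $g$. With $\xi=\xi_e$, every norm in Eq. (7) is at most $6\tau$, so Eq. (7) holds for small $\tau$. □

## C PROOF OF THEOREM 1

**The constants.** Choose a rational $\delta>0$ such that $5\delta$ is a threshold, in the sense of Lemma 1, for $E_b$ on the alphabet $b$. This choice depends only on $G$. Take $\Sigma$, $D$ and $\varepsilon$ from Proposition 1, and rescale $D$ and $\varepsilon$ so that $D\preceq\delta I$ for all operators. Put

$$H_*=E_1+\Pi_1+\sum_{w\in\mathcal R_0}[w].$$

Let $\delta_*$ be its threshold, and take a rational $L\ge5\delta/\delta_*$.

By completeness, there is a $C_2\ge1$ with $LH_*\preceq C_2(E_i+\Pi_i)$ for every $i$. A constant $C_1$, independent of $\eta$ and $m$, appears in Eq. (10) below. Fix a rational $\eta>0$ with

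$$\eta\Pi_i\preceq\delta I\ \text{ for all } i \text{ and all operators},\qquad C_1C_2\eta<c_1=\frac{\delta}{r+1}.$$

Define the $K_j$ by Eq. (5). Take a rational $\Lambda$ so large that each $\Lambda I-K_j$ is always positive definite and is a combination, with positive coefficients, of $I$ and the matrices $A_w^{\pm1}$ for the words $w$ of $K_j$.

**The presentation.** Expanding Eq. (6) gives a finite sum $\Phi_m=\sum_{w\in N}p_w\operatorname{tr}A_w$ with rational $p_w\ge0$. Every word of $H_*$ has $p_w>0$. Clear denominators, and list each word as many times as its coefficient. Repeats may be replaced by distinct conjugates, which leaves the penalty unchanged.

The resulting list contains $\mathcal R_0$ and generates $N$, so it presents $G$. Since $\|A_w-I\|_F^2=2n-2\operatorname{tr}A_w$, its penalty at each width is a constant minus a positive multiple of $\Phi_m$.

We show that it is trap-free for all large $m$. Suppose instead that there is a trap, at some width, for infinitely many $m$. All limits below are taken along these $m$.

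**Removing the exact summand.** The common fixed space of the $A_w$, $w\in N$, is invariant because $N$ is normal. Restrict to its orthogonal complement, which is non-zero. The penalty is additive over direct sums, so the restriction is still second-order critical. It is admissible, and $K_*\succ0$ on it. We call it $A$ from now on.

**The optimality conditions.** Let $\lambda_j$ be the least eigenvalue of $K_j$, with unit eigenvector $v_j$. Put $\lambda=\min_j\lambda_j$, so that $0<\lambda\le4\delta$, and define

$$\Omega_j=\left(\frac{\Lambda I-K_j}{\Lambda-\lambda}\right)^{m-1},\qquad 0\preceq\Omega_j\preceq I.$$

For a positive definite $M$, the second derivative of $\operatorname{tr}M^m$ is

$$m\operatorname{tr}(M^{m-1}\ddot M)+m\sum_{k=0}^{m-2}\operatorname{tr}(M^k\dot MM^{m-2-k}\dot M).$$

In an eigenbasis of $M$, the second sum is a positive combination of the squared entries of $\dot M$. For $M=\Lambda I-K_j$, keep only the diagonal entry at $v_j$. The conditions $\dot\Phi_m=0$ and $\ddot\Phi_m\le0$ then give, for every variation,

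$$\sum_j\operatorname{tr}(\Omega_j\dot K_j)=0, \tag{8}$$

$$\sum_j\operatorname{tr}(\Omega_j\ddot K_j)\ \ge\ \frac{m-1}{\Lambda}\sum_j\|\Omega_j\|\,\langle v_j,\dot K_jv_j\rangle^2. \tag{9}$$

Pass to a subsequence on which each $\|\Omega_j\|$ converges, and call $j$ *active* if the limit is positive. Some index is active, because $\max_j\|\Omega_j\|=1$. For an active $j$, the definition of $\Omega_j$ gives $\lambda_j-\lambda\to0$. By Eq. (2), the left side of Eq. (9) is bounded for variations of bounded size. Hence $\langle v_j,\dot K_jv_j\rangle\to0$ for active $j$, uniformly over such variations.

**Only one index is active.** We locate $\lambda$ in each case.

If $0$ is active, then $\lambda\ge3\delta-o(1)$.

If $*$ is active, then $\sigma^2=\lambda_*/L\le\delta_*$ for large $m$. Eq. (3) with $\Omega=v_*v_*^\top$ gives $\langle v_*,\dot H_*v_*\rangle\ge\sigma^2/(2|G|)$ along a variation of bounded size. Hence $\lambda\to0$.

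If $i\in\{1,\dots,r\}$ is active, put $x=\lambda_i-c_i$. For large $m$,

$$\sigma^2:=\langle v_i,E_iv_i\rangle\le x\le5\delta.$$

Apply Lemma 1 to the alphabet $b^i$, leaving the other letters fixed. Since $E_iv_i=xv_i-\eta\Pi_iv_i$,

$$\langle v_i,\dot K_iv_i\rangle\ \ge\ 2\langle E_iv_i,Qv_i\rangle-\frac{\sigma^2}{2|G|}-\eta\|\dot\Pi_i\|\ \ge\ \frac{x}{2|G|}-\eta\big(2\|\Pi_i\|+\|\dot\Pi_i\|\big).$$

The last bracket is bounded independently of $\eta$ and $m$. Therefore

$$0\le\langle v_i,E_iv_i\rangle\le\lambda_i-c_i\le C_1\eta+o(1). \tag{10}$$

The closed sets $\{0\}$, $[c_i,c_i+C_1\eta]$ for $1\le i\le r$, and $[3\delta,4\delta]$ are pairwise disjoint. So exactly one index $j$ is active. For large $m$ it has $\lambda_j=\lambda$, and hence $v_jv_j^\top\preceq\Omega_j$. The other $\Omega$'s tend to zero in norm. By Eqs. (2), (8) and (9), the triple $(A,\Omega_j,v_j)$ is $o(1)$-stationary for $K_j$.

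**The active index is not $0$.** If it were, Proposition 1 would give an $i$ with $\lambda_{\min}(E_i)<\delta$. Then

$$\lambda_i<c_i+2\delta<3\delta\le\lambda_0=\lambda,$$

which is impossible.

**The active index is not in $\{1,\dots,r\}$.** Suppose it is $i$. A letter $s\notin b^i$ appears in $K_i$ only through its own terms of $\eta\Pi_i$, and these have the shape required by Lemma 2. As $\eta$ is fixed, the lemma gives $\langle v_i,\Pi_iv_i\rangle\to0$. With Eq. (10),

$$\lambda_*\le\langle v_i,K_*v_i\rangle\le C_1C_2\eta+o(1)<c_1\le\lambda_i=\lambda,$$

which is again impossible.

**The active index is not $*$.** Suppose it is. Then $\lambda=\lambda_*$ is positive and tends to zero. Take the variation of Lemma 1 at $v_*$, for which $\sigma^2=\lambda/L$.

Write $K_j'$ for $K_j$ without its constant offset. It is a form and commutes with $\Omega_j$, so $\Omega_jK_j'\succeq0$. Moreover $\Omega_*K_*\succeq\lambda v_*v_*^\top$. Eqs. (3) and (8) give

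$$0=\sum_j\operatorname{tr}(\Omega_j\dot K_j)\ \ge\ \lambda\Big(\frac1{|G|}-C\sum_j\|(K_j')^{1/2}\Omega_j\|\Big),$$

with $C$ independent of $m$. The terms with $j\ne*$ tend to zero because those indices are not active. The remaining term satisfies

$$\|K_*^{1/2}\Omega_*\|\le\sup_{z\ge0}\sqrt{\lambda+z}\;e^{-(m-1)z/\Lambda}\longrightarrow0.$$

So the right side is positive for large $m$, a contradiction. No index can be active, and the theorem follows. □

## D PROOF OF COROLLARY 1

**(a)** Gradient flow of a real-analytic function on a compact analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map of a manifold with everywhere invertible differential, the points converging to fixed points at which the differential has an eigenvalue of modulus above 1 form a null set (Lee et al., 2019). Apply this to the time-one map, whose differential at a critical point is $\exp(-\nabla^2P)$. Almost every trajectory ends at a second-order critical point, and every such point is exact.

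**(b)** At the points in question, $\|\nabla P\|\le B/\beta$ and $\nabla^2P\succeq-(B/\beta)I$. By compactness and the absence of traps, they lie in any prescribed neighbourhood of the exact set once $\beta$ is large.

At an exact point, $\ddot P=2\sum_{w\in\mathcal R}\|\dot A_w\|_F^2$. If this vanishes, then $X_u=\dot A_uA_u^\top$ depends only on the label of $u$, and $X_{gh}=X_g+A_gX_hA_g^\top$. Averaging over $h$ gives $X_g=\bar X-A_g\bar XA_g^\top$, where $\bar X$ is the mean of the $X_h$. So the kernel of the Hessian is the tangent space of the conjugation orbit.

Each such orbit is therefore a non-degenerate critical manifold. By compactness, $\|\nabla P\|$ is at least a constant times the distance to the exact set, on a neighbourhood of that set. This gives the bound $C/\beta$.

**(c)** The gradient at a block-diagonal point is block-diagonal. The blocks therefore evolve independently, and (a) applies to each.

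Two copies of the regular representation lie in $SO(2|G|)$. Only finitely many characters occur at this width, so the exact points with this character have a compact neighbourhood containing no other exact point. On its boundary, $P\ge p_0>0$. The interior points with $P<p_0$ form a non-empty open set that the flow cannot leave. Each block thus has a fixed positive probability of ending faithful, and one faithful block suffices.

For a faithful representation and a generic $h_0$, the $|G|$ states are distinct and have equal norm. The readout whose rows are these states classifies each of them correctly. □

## E PROOFS OF THEOREMS 2 AND 3

Both proofs find a connected component of $\{P\le8\ell\}$ that contains no exact point. This set is compact and semialgebraic, so it has finitely many components. A minimiser of $P$ on such a component is then a spurious local minimum.

Both also use the following estimate. If each operator differs from that of an exact representation by a matrix of rank at most 2, then $A_w-I$ has rank at most $2|w|$ and norm at most 2 for each relator $w$. Hence $P\le8\ell$.

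**Theorem 2.**

*Proof.* Let $\rho$ be the irreducible unitary representation of dimension $d$. At any width, put

$$M(A)=\mathbb E_g\,A_{t_g}\otimes\overline{\rho(g)}.$$

Then $M^2-M=\mathbb E_g\,\varphi(g)\otimes\overline{\rho(g)}$, where $\varphi(g)=\mathbb E_hA_{t_h}A_{t_{h^{-1}g}}-A_{t_g}$. The area bound gives $\|\varphi(g)\|_F\le a\sqrt P$. The functions $\sqrt d\,\rho_{ij}$ are orthonormal, so on $\{P\le8\ell\}$ Bessel's inequality gives

$$\|M^2-M\|_F^2\le 8a^2\ell/d<1/16.$$

A number $z$ with real part $1/2$ has $|z^2-z|\ge1/4$, so it is not an eigenvalue of $M$. The number $\nu(A)$ of eigenvalues with real part above $1/2$ is therefore constant on components of $\{P\le8\ell\}$. It is additive over direct sums. At an exact point it is the multiplicity of $\rho$ in the complexification.

Regard $\rho$ as a real representation $\rho_{\mathbb R}$ in $SO(2d)$, and fix a unit vector $\xi$. For each letter, choose a planar rotation $e^{X_s}$ taking $\rho_{\mathbb R}(\bar s)\xi$ to $\xi$. The path $e^{tX_s}\rho_{\mathbb R}(\bar s)$, $0\le t\le1$, stays in $\{P\le8\ell\}$. It ends at $A'\oplus1$ with $A'\in SO(2d-1)^\Sigma$. Since $\rho$ is non-trivial, $\nu(A')=\nu(\rho_{\mathbb R})$.

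This number is 2 if $\rho\cong\bar\rho$, and 1 otherwise. A real representation contains $\rho$ and $\bar\rho$ equally often, so in both cases that multiplicity requires dimension at least $2d$. The component of $A'$ thus contains no exact point. □

**Theorem 3.** We use three known facts.

1. By property (T), there is a $\kappa>0$ such that $\Delta=\sum_{s\in\Sigma}(2-s-s^{-1})$ has no spectrum in $(0,\kappa)$ in any orthogonal representation of $G$ (Bekka et al., 2008).
2. A group with property (T) has finitely many irreducible unitary representations in each finite dimension (Wang, 1975).
3. With $|X|=(X^\top X)^{1/2}$, one has $\||X|-|Y|\|_F\le\sqrt2\,\|X-Y\|_F$ (Araki & Yamagami, 1981).

*Proof.* The finite case is Theorem 1. Let $G$ be infinite. Residual finiteness supplies infinitely many inequivalent finite-dimensional irreducible representations. By fact 2, there are irreducible real orthogonal representations $\rho$ of unbounded dimension $d$.

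Multiply each $\rho(\bar s)$ by at most two reflections, so that it fixes a given unit vector and has determinant 1. This gives $A'\oplus1$, with $A'\in SO(d-1)^\Sigma$ and $P(A')\le8\ell$.

For $A\in SO(d-1)^\Sigma$, let $F$ act on $(d-1)\times d$ matrices by $X\mapsto A_sX\rho(\bar s)^\top$. Let $\lambda(A)$ be the least eigenvalue of $\Delta$ in this action. Testing on the coordinate projection gives $\lambda(A')\le8|\Sigma|/(d-1)$. If $A$ is exact, there is no non-zero intertwiner from $\rho$ to $A$, so $\lambda(A)\ge\kappa$.

Suppose that, for infinitely many of these $d$, the component of $A'$ in $\{P\le8\ell\}$ contains an exact point. For large $d$, it then contains a point $A$ with $\lambda(A)=\kappa/4$. Let $X$ be a corresponding eigenvector with $\|X\|_F=1$. By fact 3,

$$\sum_s\big\|\,|X|-\rho(\bar s)|X|\rho(\bar s)^\top\big\|_F^2\le\kappa/2.$$

The invariant symmetric matrices are scalar. By fact 1, the scalar part of $|X|$ has squared norm at least $1/2$, which means that $\operatorname{tr}|X|\ge\sqrt{d/2}$.

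Write $X=U|X|$ with $U$ a partial isometry, and put $X_0=U/\sqrt d$. Then $\|X_0\|_F\le1$ and $\langle X,X_0\rangle^2\ge1/2$. The spectral measure of $\Delta$ at $X_0$ therefore has mass at least $1/2$ at $\kappa/4$. On the other hand, each fixed $w\in N$ moves $X_0$ by

$$\|(A_w-I)X_0\|_F\le\operatorname{area}(w)\sqrt{8\ell/d}\longrightarrow0.$$

Pass to a subsequence on which all the matrix coefficients $\langle X_0,u\cdot X_0\rangle$ converge. The limit defines a cyclic representation of $F$ in which $N$ fixes the cyclic vector. Since $N$ is normal, this is a representation of $G$. The spectral measures are supported in $[0,4|\Sigma|]$ and their moments converge, so the limiting measure also has mass at least $1/2$ at $\kappa/4$. This contradicts fact 1.

Hence, for all sufficiently large $d$ in the sequence, the component of $A'$ contains no exact point. □
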